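# The Alternative Theorem for Variational Inequalities and Complementarity Problems. A Direct Proof by Schauder's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isac proved that a variational inequality given by a completely continuous field on a non-empty unbounded closed convex subset of a real Hilbert space has a solution or an exceptional family of elements. We obtain this theorem by applying Schauder's fixed point theorem to one explicit self-mapping of a ball. The proof uses no degree, no homotopy, no Leray–Schauder type alternative and no multiplier rule. Under the same assumptions, a second short argument shows that the norms of the exceptional elements can be prescribed, as they are in the original proof.

**Key words:** Variational inequalities, Complementarity problems, Exceptional family of elements, Schauder's fixed point theorem

## 1. Introduction

Many equilibrium models in economics and mechanics lead to variational inequalities or complementarity problems on unbounded sets. Exceptional families of elements provide a general way to study their solvability. One shows that an unsolvable problem produces solutions of perturbed problems which escape to infinity, and one then excludes these by a coercivity condition.

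The method goes back to Smith [15] and to Isac, Bulavski and Kalashnikov [6]. It was extended to variational inequalities in several forms, for instance in [7, 8, 9, 17]; related families appear in the recent work [10, Section 8.6]. In [5], Isac introduced a notion of exceptional family which covers both kinds of problem. His main result [5, Theorem 5.1] says that, for a completely continuous field on an unbounded closed convex set in a Hilbert space, there is a solution or such a family.

The proofs of results of this kind that we know follow one of two routes. The first uses a degree or a continuation principle; the proof in [5] rests on Potter's theorem [11]. The second, associated with [15] and with Bianchi, Hadjisavvas and Schaible [2, 3], solves the problem on the intersection of the set with a ball. It then removes the added constraint by a multiplier rule.

In this paper we give a proof which needs neither step. We leave the set unchanged and truncate the *values* of the operator. The truncation factor is then the parameter required in the definition of an exceptional family.

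Two classical ideas are used. The substitution $x=P_\Omega(y)$ underlies Robinson's normal map [12], and for the orthant it was combined with degree theory in [6]. Radial truncation is the device by which Schaefer [13] proved his fixed point theorem. Our contribution is the observation that together they give Isac's theorem at once. We know of no earlier proof of it along these lines.

Sections 2 and 3 contain the tools and definitions, and Section 4 contains the proof. Section 5 recovers the norms of the exceptional elements. We close by comparing the proof with the earlier ones.

## 2. Preliminaries

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space and $\Omega\subset H$ a non-empty closed convex set. We write $B_r=\{x\in H \mid \|x\|\le r\}$, and $P_\Omega(y)$ for the point of $\Omega$ nearest to $y$. The normal cone of $\Omega$ at $x\in\Omega$ is

$$N_\Omega(x)=\{\xi\in H \mid \langle \xi,z-x\rangle\le 0 \text{ for all } z\in\Omega\}.$$

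A mapping $T:\Omega\to H$ is *completely continuous* if it is continuous and sends bounded sets to relatively compact sets. In particular, it is bounded on bounded sets. The mapping $f=I-T$ is then called a *completely continuous field*.

We need only two textbook facts.

**Lemma 2.1.** *For all $y,y'\in H$,*

$$y-P_\Omega(y)\in N_\Omega(P_\Omega(y))\qquad\text{and}\qquad \|P_\Omega(y)-P_\Omega(y')\|\le\|y-y'\|.$$

*Proof.* Put $x=P_\Omega(y)$ and $x'=P_\Omega(y')$. For $z\in\Omega$, the function $s\mapsto\|y-x-s(z-x)\|^2$ attains its minimum over $[0,1]$ at $0$, so $\langle y-x,z-x\rangle\le0$. Adding $\langle y-x,x'-x\rangle\le 0$ and $\langle y'-x',x-x'\rangle\le0$ gives $\|x-x'\|^2\le\langle y-y',x-x'\rangle$. The Cauchy–Schwarz inequality completes the proof. □

**Theorem 2.2 (Schauder [14]; see [4, §6]).** *Let $C$ be a non-empty closed convex subset of a Banach space. Every continuous mapping $F:C\to C$ with relatively compact range has a fixed point.*

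## 3. Variational inequalities and exceptional families of elements

Let $f=I-T$ be a completely continuous field on $\Omega$. We consider the problem

$$VI(f,\Omega):\quad\text{find } x_*\in\Omega \text{ such that } \langle f(x_*),z-x_*\rangle\ge0 \text{ for all } z\in\Omega.$$

By the definition of the normal cone, $x_*\in\Omega$ is a solution exactly when

$$T(x_*)-x_*\in N_\Omega(x_*).\tag{1}$$

Suppose that $\Omega$ is a closed convex cone $K$, with dual cone $K^*=\{u\in H\mid\langle u,z\rangle\ge0 \text{ for all } z\in K\}$. The corresponding complementarity problem is

$$NCP(f,K):\quad\text{find } x_*\in K \text{ such that } f(x_*)\in K^* \text{ and } \langle x_*,f(x_*)\rangle=0.$$

**Definition 3.1** ([5, Definition 5.1]). Let $\rho=\|P_\Omega(0)\|$. A family $\{x_r\}_{r>\rho}\subset\Omega$ is an *exceptional family of elements* (EFE) for $f$ with respect to $\Omega$ if

1. $\|x_r\|\to+\infty$ as $r\to+\infty$;
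2. for every $r>\rho$ there is $t_r\in\,]0,1[$ with $t_rT(x_r)-x_r\in N_\Omega(x_r)$.

## 4. The alternative theorem

The following statement contains [5, Theorem 5.1], where $\Omega$ is also assumed unbounded and $T$ is defined on all of $H$.

**Theorem 4.1 (Alternative theorem).** *Let $\Omega$ be a non-empty closed convex subset of a real Hilbert space $H$, let $T:\Omega\to H$ be completely continuous, and let $f=I-T$. Then $VI(f,\Omega)$ has a solution, or $f$ has an EFE with respect to $\Omega$.*

*Proof.* For $r>0$ define $F_r:B_r\to B_r$ by

$$F_r(y)=\frac{r\,T(P_\Omega(y))}{\max\{r,\|T(P_\Omega(y))\|\}}.$$

The set $P_\Omega(B_r)$ is bounded, so $T(P_\Omega(B_r))$ is relatively compact, and $v\mapsto rv/\max\{r,\|v\|\}$ is continuous on $H$. Hence $F_r$ is continuous with relatively compact range. By Schauder's theorem it has a fixed point $y_r$. Put

$$x_r=P_\Omega(y_r),\qquad t_r=\frac{r}{\max\{r,\|T(x_r)\|\}}\in\,]0,1].$$

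Then $y_r=t_rT(x_r)$, so Lemma 2.1 gives

$$t_rT(x_r)-x_r=y_r-P_\Omega(y_r)\in N_\Omega(x_r).$$

If $t_r=1$ for some $r$, this is (1), and $x_r$ is a solution. Otherwise $0<t_r<1$ and $\|T(x_r)\|>r$ for every $r$. Since $T$ is bounded on bounded sets, $\|x_r\|\to+\infty$ as $r\to+\infty$. Thus $\{x_r\}_{r>\rho}$ is an EFE. □

The existence results [5, Theorem 5.2 and Corollary 5.1] follow immediately. So does the alternative for complementarity problems.

**Corollary 4.2.** *Let $K\subset H$ be a closed convex cone and $f$ a completely continuous field on $K$. If $NCP(f,K)$ has no solution, then there are $x_r\in K$ and $\mu_r>0$, for $r>0$, such that $\|x_r\|\to+\infty$ as $r\to+\infty$ and*

$$u_r=\mu_rx_r+f(x_r)\in K^*,\qquad\langle u_r,x_r\rangle=0.$$

*Proof.* Let $x\in K$ and $-u\in N_K(x)$. Taking $z=x+w$ with $w\in K$ in the definition of $N_K(x)$ gives $u\in K^*$. Taking $z=0$ and $z=2x$ gives $\langle u,x\rangle=0$.

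In particular, a solution of $VI(f,K)$ would solve $NCP(f,K)$. So Theorem 4.1 provides an EFE, with $\rho=0$. For $\mu_r=1/t_r-1$ we have $-u_r=t_r^{-1}(t_rT(x_r)-x_r)\in N_K(x_r)$, and the first paragraph applies. □

## 5. Exceptional elements of prescribed norm

The family constructed in [5] satisfies $\|x_r\|=r$, although neither the definition nor the theorem there requires this. We can recover this property with the same two tools. Sections 4 and 5 are independent of each other.

Here we treat the parameter $t$ as a second unknown. Similar devices appear in the proofs of Browder's parametric fixed point theorem by Solan and Solan [16] and by Amster [1, Remark 2.1].

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, for every $r>\rho$ at least one of the following holds:*

1. *$VI(f,\Omega)$ has a solution in $B_r$;*
2. *there are $x\in\Omega$ and $t\in\,]0,1[$ with $\|x\|=r$ and $tT(x)-x\in N_\Omega(x)$.*

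*Proof.* Define a continuous self-mapping $G$ of $\Omega\times[0,1]\subset H\times\mathbb R$ by

$$G(x,t)=\big(P_\Omega(sT(x)),\,s\big),\qquad s=s(x,t)=\min\{1,\max\{0,\,t+r-\|x\|\}\}.$$

Since $s=0$ when $\|x\|\ge r+1$, the vector $sT(x)$ always lies in the compact set $D=[0,1]\cdot\overline{T(\Omega\cap B_{r+1})}$. So the range of $G$ lies in the compact set $P_\Omega(D)\times[0,1]$, and $G$ has a fixed point $(x,t)$. Thus $t=s(x,t)$ and $x=P_\Omega(tT(x))$. By Lemma 2.1, $tT(x)-x\in N_\Omega(x)$.

If $t=0$, then $\|x\|=\rho<r$, which gives $s(x,t)>0$, a contradiction. If $t=1$, then $x$ is a solution by (1), and $s(x,1)=1$ gives $\|x\|\le r$. If $0<t<1$, then $t=t+r-\|x\|$, that is, $\|x\|=r$. □

## 6. Comments

**(I) Comparison with continuation.** In [5] the parameter stands inside the projection, in the equation $x=P_\Omega(tT(x))$. For this reason an implicit Leray–Schauder alternative is deduced from Potter's theorem, and its boundary conditions are checked on each sphere. In the variable $y$ the equation reads $y=t\,T(P_\Omega(y))$. The parameter is now a scalar factor, and we can give it by a formula. No continuation theorem is needed, and $t_r>0$ holds by construction.

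**(II) Comparison with truncation of the set.** The shortest other route known to us is the method of [2, 3, 15]. In the present setting it has three steps:

1. Apply Schauder's theorem to $P_{\Omega\cap B_r}\circ T$, obtaining $x$ with $T(x)-x\in N_{\Omega\cap B_r}(x)$.
2. Prove or cite the sum rule $N_{\Omega\cap B_r}(x)=N_\Omega(x)+N_{B_r}(x)$. This is a separation or Lagrange multiplier theorem, and its constraint qualification is supplied by $r>\rho$.
3. Compute $N_{B_r}(x)$ and convert the resulting multiplier into $t$.

The proof of Theorem 4.1 has a counterpart of the first step only. Its fixed point equation already yields the required inclusion, and the remaining argument is that $T$ is bounded on bounded sets.

**(III) The fixed point theorem.** Every proof of Theorem 4.1 also proves Brouwer's theorem, so a tool of this kind must be expected. Indeed, take $\Omega=H=\mathbb R^n$ and $T=g\circ P_{B_1}$, where $g:B_1\to B_1$ is continuous. All normal cones are $\{0\}$, so an EFE would satisfy $x_r=t_rT(x_r)\in B_1$, which is impossible. Hence $T$ has a fixed point. This point lies in $B_1$ and is fixed by $g$. In finite dimensions our proofs need only Brouwer's theorem in place of Theorem 2.2.
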